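# The typical error of signal reconstruction from determinantal nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a function is interpolated in a space of dimension $N$ at the nodes of the associated projection determinantal point process, the mean square error is exactly $N+1$ times the squared error of best approximation. We ask what error is seen in a single draw, and we answer for trigonometric polynomials. For a piecewise smooth signal, the factor $N+1$ is replaced by $\exp(\sqrt{2\log N}\,\Xi_N)$, where $\Xi_N$ converges in law to a maximum of independent half-normal variables, one for each leading singularity. For general signals, we prove a scale of instance optimality inequalities in probability, with constant $N^{p/4+o(1)}$ for $0<p\le2$, and we show that every exponent is sharp. In particular, the exact rate in probability over functions of bounded variation is $N^{-1/4+o(1)}$, although the mean square error of a function with a jump does not tend to zero.

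**Keywords:** determinantal point processes; instance optimality property; trigonometric interpolation; log-correlated fields.

## 1 Introduction

A trigonometric polynomial with $N$ coefficients is determined by its values at any $N$ distinct nodes. For a signal that is not band-limited, however, the quality of the interpolant depends strongly on the nodes. The classical guarantees require each node to stay within a fraction of a spacing of a regular grid (Marzo and Seip, 2009; Austin and Trefethen, 2017).

Random designs apply to much more general spaces. They are usually judged by the *instance optimality property* (IOP), which compares the mean square error with the error of best approximation. A bounded ratio is obtained by oversampling (Cohen and Migliorati, 2017; Chkifa and Dolbeault, 2024). Belhadji, Bardenet and Chainais (2023) considered the minimal budget, with nodes drawn from a projection determinantal point process (DPP). In every space, and for every target outside that space, the ratio is then exactly $N+1$.

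This identity does not see the shape of the signal. For the square wave $\operatorname{sign}(\sin x)$, it says that the mean square error tends to $8/\pi^2$, which suggests that interpolation fails. But the nodes are drawn only once. **How much of the factor $N+1$ is paid in a typical draw, and which feature of the signal decides it?**

We answer this question for the eigenspaces of the periodic Sobolev kernels, the first example of Belhadji et al. (2023). The deciding feature is how widely the approximation residual is spread in space. For isolated singularities, the typical loss is smaller than any power of $N$, and we find the limit law of its logarithm. The squared error for the square wave is thus $N^{-1+o(1)}$ in probability. For general signals, we find the sharp exponents between this case and the mean square bound.

Section 2 fixes the setting and reviews earlier work. Section 3 states and proves the results. Section 4 lists open questions, and Section 5 concludes.

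## 2 Sampling and reconstruction on the circle

### 2.1 Notations and assumptions

Let $\omega$ be the uniform probability measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|x|$ be the distance from $x\in\mathbb T$ to $0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\omega)$. Signals are real, but auxiliary functions may be complex.

Let $e_1=1$, $e_{2k}=\sqrt2\cos kx$ and $e_{2k+1}=\sqrt2\sin kx$. Let $\Pi_M$ be the orthogonal projection onto $\mathcal E_M=\operatorname{Span}(e_1,\dots,e_M)$, and put $f_M=\Pi_Mf$. Throughout, $N=2n+1\ge3$ is odd, so that $\mathcal E_N$ consists of the trigonometric polynomials of degree at most $n$.

The abbreviation w.h.p. means with probability tending to one as $N\to\infty$. We write $X_N=O_P(a_N)$ if $X_N/a_N$ is tight. Constants $C$ never depend on $N$. We set
$$\lambda=\log N,\qquad \tau_0=\lambda^{20}/N .$$

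### 2.2 Determinantal sampling and finite-dimensional approximations

The nodes $x_1,\dots,x_N$ follow the projection DPP of $\mathcal E_N$. Their density with respect to $\omega^{\otimes N}$ is
$$\frac1{N!}\det\big(e_k(x_j)\big)^2=\frac1{N!}\prod_{j<k}|e^{ix_j}-e^{ix_k}|^2,$$
which defines the circular unitary ensemble (CUE).

Let $\mathcal If\in\mathcal E_N$ be the interpolant of $f$ at the nodes. In the terminology of Belhadji et al. (2023), $\hat f_{\mathrm{QI}}=\mathcal If$ is the quasi-interpolant, and $\hat f_{\mathrm{tELS},M}=\Pi_M\mathcal If$, for $M\le N$, is the truncated empirical least-squares approximation. The case $M=1$ is the quadrature rule of Ermakov and Zolotukhin (1960).

### 2.3 Existing results

Building on Ermakov and Zolotukhin (1960), Gautier, Bardenet and Valko (2019), and Kassel and Lévy (2022), Belhadji et al. (2023) showed that
$$\mathbb E\|\hat f_{\mathrm{tELS},M}-f_M\|^2=M\|f-f_N\|^2,\qquad \mathbb E\|f-\hat f_{\mathrm{QI}}\|^2=(N+1)\|f-f_N\|^2. \tag{1}$$
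Nouy and Michel (2025) study oversampled determinantal designs, and Krieg and Ullrich (2026) survey the area. Xu and Shen (2026) study the expected risk of trigonometric reconstruction at independent and jittered nodes. To our knowledge, the only bounds in probability available for $\hat f_{\mathrm{QI}}$ on classes of signals come from (1) and Markov's inequality.

The closest result to ours concerns the single function $e^{i(n+1)x}$. Its interpolation error is, up to a phase, the characteristic polynomial of the CUE. Najnudel, Paquette and Simm (2023) proved that the middle coefficient of this polynomial has typical size $(\log N)^{-1/4}$, although its second moment is one. In a related direction, Bufetov (2019) used the log-correlated structure of the sine process to determine its excess as a uniqueness set.

### 2.4 The logarithmic potential of the nodes

Let $T_k=\sum_je^{ikx_j}$. For $V$ of mean zero, let
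$$S(V)=\sum_jV(x_j)=\sum_{k\ge1}\big(\hat V(k)T_k+\hat V(-k)\overline{T_k}\big).$$
A subscript $G$ refers to the Gaussian model, in which the $T_k/\sqrt k$ are replaced by independent standard complex Gaussian variables. We use three published facts. The first is in Diaconis and Evans (2001). The other two are Lemma 2.3 and Theorem 2.2 of Johansson and Lambert (2021).

* **(F1)** For real $V\in L^2$, we have $\mathbb ES(V)=0$ and $\mathbb ES(V)^2=\sum_k\min(|k|,N)|\hat V(k)|^2$.
* **(F2)** For real smooth $V$, we have $\mathbb Ee^{S(V)}\le\mathbb E_Ge^{S(V)}$.
* **(F3)** (Borodin–Okounkov formula.) For complex smooth $V$, we have $\mathbb Ee^{S(V)}=\det(1-\mathcal H_+\mathcal H_-)\,\mathbb E_Ge^{S(V)}$. Here $\mathcal H_\pm$ are Hankel operators with $\|\mathcal H_\pm\|_{\mathrm{HS}}^2\le\sum_{|k|\ge N}|k||\hat b_\pm(k)|^2$, where $b_\pm=e^{\pm(V^--V^+)}$ and $V^\pm$ are the positive and negative frequency parts of $V$.

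Suppose that $|\hat V(k)|\le\lambda^5e^{-\tau_0|k|}/|k|$. Then $|V^\pm|\le C\lambda^6$ on the strip $|\operatorname{Im}x|\le\tau_0/2$, so $|\hat b_\pm(k)|\le e^{C\lambda^6-\tau_0|k|/2}$. For such $V$, (F3) gives
$$\mathbb Ee^{S(V)}=\big(1+O(e^{-\lambda^{10}})\big)\,\mathbb E_Ge^{S(V)}. \tag{2}$$

Represent the nodes in $(0,2\pi)$, and define
$$Z(y)=\prod_j2\sin\frac{y-x_j}2,\qquad h_r(x)=\log|1-e^{-r+ix}|,\qquad H_r(y)=\sum_jh_r(y-x_j).$$
Then $H_0=\log|Z|$, and $H_r=P_r*H_0$ for the Poisson kernel $P_r(x)=\sum_ke^{-r|k|+ikx}$. This is the log-correlated field of Hughes, Keating and O'Connell (2001).

For bounded $r>0$, we have $h_r(x)=\log(r+|x|)+O(1)$ and $|h_r^{(j)}|\le C_jr^{-j}$ for $j\ge1$. Since $h_r(x)=-\sum_{k\ge1}e^{-rk}\cos(kx)/k$,
$$\operatorname{Cov}_G\big(H_r(y),H_{r'}(y')\big)=-\tfrac12h_{r+r'}(y-y')=\tfrac12\log\frac1{r+r'+|y-y'|}+O(1). \tag{3}$$

## 3 Theoretical guarantees

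Table 1 compares our results with (1).

| Target | $\lVert f-f_N\rVert$ | Root mean square error | Error in probability |
|---|---|---|---|
| Piecewise smooth, first jump in $f^{(m-1)}$ | $N^{1/2-m}$ | $N^{1-m}$ | $N^{1/2-m}e^{O_P(\sqrt{\log N})}$ |
| Bounded variation | $N^{-1/2}$ | $1$ | $N^{-1/4+o(1)}$ |
| $W^{s,p}$, $1\le p\le2$ | $N^{-s+1/p-1/2}$ | $N^{-s+1/p}$ | $N^{-s+1/p-1/2+p/4+o(1)}$ |

*Table 1: Orders of the error of $\hat f_{\mathrm{QI}}$. In the last two rows, the worst $f$ in the unit ball is chosen before the nodes are drawn.*

### 3.1 The instance optimality property in probability

Split $\mathbb T$ into $N$ equal arcs $A_1,\dots,A_N$. For $0<p\le2$, let
$$\|g\|_{N,p}=\Big(\sum_{c=1}^N\|1_{A_c}g\|^p\Big)^{1/p},\qquad d_{N,p}(f)=\inf_{v\in\mathcal E_N}\|f-v\|_{N,p}.$$
Thus $d_{N,p}(f)\ge d_{N,2}(f)=\|f-f_N\|$. The quantity $\|g\|_{N,p}$ is close to $\|g\|$ when $g$ is concentrated on few arcs.

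**Theorem 1.** *Let $0<p\le2$ and $\epsilon>0$. There is $C=C(p,\epsilon)$ such that, for all $M\le N$, $f\in L^2(\omega)$ and $t>0$,*
$$\mathbb P\Big(\|\hat f_{\mathrm{tELS},M}-f_M\|>t\sqrt{M/N}\;N^{p/4+\epsilon}\,d_{N,p}(f)\Big)\le Ct^{-p}.$$
*In particular, $\|f-\hat f_{\mathrm{QI}}\|=O_P\big(N^{p/4+\epsilon}d_{N,p}(f)\big)$, uniformly in $f$.*

**Theorem 2.** *Let $0<p\le2$ and $\epsilon>0$. There are deterministic smooth functions $f=f^{(N)}\notin\mathcal E_N$ such that, w.h.p.,*
$$\|f-\hat f_{\mathrm{QI}}\|\ge N^{p/4-\epsilon}\,d_{N,p}(f).$$

The proofs are in Sections 3.4.2 and 3.4.4. Theorem 1 is a mixed-norm IOP, in the spirit of Cohen, Dahmen and DeVore (2009). The case $p=2$ is what (1) gives.

The approximation does not depend on $p$, so $p$ can be adapted to the signal. For instance, suppose that $f-v$ is supported on $N^D$ arcs, for some $v\in\mathcal E_N$ and $0<D\le1$. Hölder's inequality and the choice $p=2\sqrt D$ give
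$$\|f-\hat f_{\mathrm{QI}}\|^2=O_P\big(N^{2\sqrt D-D+\epsilon}\big)\|f-v\|^2 .$$
The exponent is smaller than the exponent $1$ of (1) whenever $D<1$.

### 3.2 Rates for Sobolev functions and functions of bounded variation

**Corollary 1.** *Let $s\ge1$ be an integer, $1\le p\le2$, $\epsilon>0$ and $\alpha=s-1/p+1/2-p/4$. Let $\mathcal B=\{f:\|f^{(s)}\|_{L^p}\le1\}$, where $f^{(s)}$ may be a finite measure if $p=1$. Then*
$$\sup_{f\in\mathcal B}\mathbb P\big(\|f-\hat f_{\mathrm{QI}}\|>N^{-\alpha+\epsilon}\big)\to0,\qquad \sup_{f\in\mathcal B}\mathbb P\big(\|f-\hat f_{\mathrm{QI}}\|>N^{-\alpha-\epsilon}\big)\to1 .$$

The proof is in Section 3.4.4. Bounded variation is the case $s=p=1$, where $\alpha=1/4$. On that class, Theorem 1 also bounds the quadrature error by $O_P(N^{-3/4+\epsilon})$, whereas (1) gives $N^{-1/2}$.

### 3.3 A limit law for piecewise smooth signals

We call $f$ piecewise smooth if $\mathbb T$ splits into finitely many arcs, on each of which $f$ is $C^\infty$ up to the endpoints.

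**Theorem 3.** *Let $f$ be piecewise smooth, and assume that $f$ or one of its derivatives has a jump. Let $m\ge1$ be the smallest integer such that $f^{(m-1)}$ has a jump, and let $L$ be the number of its jumps. Then*
$$\frac1{\sqrt{2\log N}}\,\log\frac{\|f-\hat f_{\mathrm{QI}}\|^2}{\|f-f_N\|^2}\ \xrightarrow{\ \text{law}\ }\ \max_{1\le l\le L}|\eta_l|,$$
*where $\eta_1,\dots,\eta_L$ are independent standard Gaussian variables.*

The proof is in Section 3.4.6. The ratio inside the logarithm has expectation $N+1$, but it is $N^{o(1)}$ in probability. On these signals, determinantal interpolation therefore attains the exponent of best approximation without oversampling. The limit does not depend on the order, sizes or positions of the jumps.

### 3.4 Proofs

#### 3.4.1 A weighted Ermakov–Zolotukhin inequality

The main tool is a version of (1) with a weight that can discount bad configurations. Its proof uses exterior algebra, as in Lyons (2003) and Kassel and Lévy (2022).

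**Lemma 1.** *Let $g,u\in L^2(\omega)$, and let $w$ be a continuous complex function without zeros. Put*
$$W=\prod_jw(x_j),\qquad \xi=W\langle\mathcal Ig,u\rangle,\qquad \kappa=\|u/w\|\,(\mathbb E|W|^2)^{1/2}.$$
*Then $\mathbb E|\xi|^2\le\kappa^2\|gw\|^2$. If $(\tilde g,\tilde u,\tilde w)$ is a second such triple and $g\tilde g=0$, then*
$$\big|\mathbb E\,\xi\overline{\tilde\xi}\big|\le\kappa\tilde\kappa\,\|gw\|\,\|1/w\|_\infty\,\|\Pi_N(\bar w\tilde w\tilde g)\|. \tag{4}$$

*Proof.* Identify $u_1\wedge\dots\wedge u_N$ with the function $\det(u_k(x_j))/\sqrt{N!}$. Let $a^*(g)=g\wedge\cdot$, and let $a(g)$ be its adjoint. Both have norm $\|g\|$, and
$$a(g)a(u)=-a(u)a(g),\qquad a(u)a^*(g)+a^*(g)a(u)=\langle g,u\rangle.$$
Let $\Omega=we_1\wedge\dots\wedge we_N$ and $\psi=a(u/\bar w)\Omega$. Then $\|\Omega\|^2=\mathbb E|W|^2$, so $\|\psi\|\le\kappa$. By Cramer's rule, with $wg$ in the $k$-th position,
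$$\xi\cdot(e_1\wedge\dots\wedge e_N)=\sum_k\langle e_k,u\rangle\,we_1\wedge\dots\wedge wg\wedge\dots\wedge we_N=a^*(gw)\psi .$$
Taking norms proves the first claim.

If $g\tilde g=0$, the anticommutation relations give
$$\mathbb E\,\xi\overline{\tilde\xi}=\big\langle a^*(gw)\,a(u/\bar w)\,a(\tilde g\tilde w)\Omega,\ \tilde\psi\big\rangle .$$
In $a(\tilde g\tilde w)\Omega$, we may replace $\tilde g\tilde w$ by its projection onto $w\mathcal E_N$. That projection has norm
$$\sup_{v\in\mathcal E_N}\frac{|\langle\tilde g\tilde w,wv\rangle|}{\|wv\|}\le\|1/w\|_\infty\|\Pi_N(\bar w\tilde w\tilde g)\|.\qquad\square$$

We now choose the weights. Fix $\tau\in[1/N,1]$ and $y\in\mathbb T$. Let $r$ range over the $O(\lambda)$ scales $2^j\tau\le2\pi$, $j\ge0$. Let $J_\tau=\{|x-y|\le\tau\}$, and $J_r=\{r/2<|x-y|\le r\}$ for $r>\tau$. These sets partition $\mathbb T$. Define
$$W_r(y)=e^{H_r(y)-H_\tau(y)},\qquad v_r(g,y)=\Pi_M(1_{J_r}\mathcal Ig),$$
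so that $\sum_rv_r(g,y)=\Pi_M\mathcal Ig$.

Let $0\le p\le2$ and $\Gamma=\tau^{-p^2/4}$, and let $g$ be supported within distance $4\tau$ of $y$. We claim that
$$\mathbb EW_r(y)^p\le C\Gamma,\qquad \mathbb E\big[W_r(y)^{p-2}\|v_r(g,y)\|^2\big]\le CM\tau\,\Gamma\,\|g\|^2. \tag{5}$$
By (F2) and (3), $\mathbb EW_r(y)^a\le C(r/\tau)^{a^2/4}$ for $|a|\le2$. This gives the first bound.

For the second, apply Lemma 1 with $u=1_{J_r}e_k$ and
$$w=\exp\big(z\,(h_r-h_\tau)(y-\cdot)\big),\qquad \operatorname{Re}z=p/2-1. \tag{6}$$
Then $W=W_r(y)^z$. We have $|w|^2\asymp(r/\tau)^{p-2}$ on the support of $g$, and $|w|\asymp1$ on $J_r$. Everywhere, $1/(CN)\le|w|\le C$. Hence
$$\kappa^2\|gw\|^2\le Cr\,(r/\tau)^{(p-2)^2/4+p-2}\|g\|^2=C\tau\,(r/\tau)^{p^2/4}\|g\|^2.$$
Summing over $k\le M$ proves (5).

#### 3.4.2 Proof of Theorem 1

The case $p=2$ follows from (1). For $p<2$, take $v\in\mathcal E_N$ and $g=f-v$, so that $\hat f_{\mathrm{tELS},M}-f_M=\Pi_M(\mathcal Ig-g)$. It suffices to prove the bound with $\|g\|_{N,p}$ in place of $d_{N,p}(f)$, and for $\epsilon<1$.

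**The case $p\le1$.** By Hölder's inequality and (5), a function $g_0$ supported within $4\tau$ of $y$ satisfies
$$\mathbb E\|v_r(g_0,y)\|^p\le\big(\mathbb E\,W_r^{p-2}\|v_r\|^2\big)^{p/2}\big(\mathbb EW_r^p\big)^{1-p/2}\le C(M\tau)^{p/2}\,\Gamma\,\|g_0\|^p.$$
Take $\tau=1/N$ and $g_0=1_{A_c}g$. Since $\|\cdot\|^p$ is subadditive, summing over $c$ and $r$ gives
$$\mathbb E\|\Pi_M\mathcal Ig\|^p\le C\lambda\,(M/N)^{p/2}N^{p^2/4}\|g\|_{N,p}^p .$$
Moreover, $\|\Pi_Mg\|\le\sqrt{2M}\|g\|_{L^1}\le\sqrt{2M/N}\|g\|_{N,p}$. Markov's inequality concludes.

**The case $1<p<2$.** We now need cancellation between different arcs.

*Step 1: almost orthogonality.* Let $1\le K\le N$, and assume first that $g\neq0$ has no frequency with $|k|<n+K$. Put $\tau=\min(1,N^\epsilon/K)$. Take $\lceil2\pi/\tau\rceil$ equispaced points $y_c$ and a smooth partition of unity $(\phi_c)$. We require that $\phi_c\ge0$ be supported in $(y_{c-1},y_{c+1})$ and that $|\phi_c^{(j)}|\le C_j\tau^{-j}$. Fix a scale $r$, and set
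$$\Lambda=\sum_c\|\phi_cg\|^p,\qquad b_c=\|\phi_cg\|+\|g\|/N,\qquad U_c=b_cW_r(y_c),\qquad v_c=v_r(\phi_cg,y_c).$$
Then $\|g\|^p\le C\Lambda$ and $\sum_cb_c^p\le C\Lambda$. With $j=\lceil8/\epsilon\rceil$, we claim that
$$\mathbb E\Big\|\sum_cU_c^zv_c\Big\|^2\le C(1+|z|)^jM\tau\Gamma\Lambda\qquad\text{when }\operatorname{Re}z=p/2-1. \tag{7}$$

Expand the square. Pairs of equal or adjacent indices are bounded by (5) and the Cauchy–Schwarz inequality. If $\tau=1$, there are boundedly many indices, and this argument covers all pairs.

Otherwise $\tau K=N^\epsilon$, and we apply (4) to each remaining pair $(c,c')$, with the weights (6). The function $\Phi=\bar w_cw_{c'}\phi_{c'}$ satisfies $|\Phi^{(j)}|\le C((1+|z|)/\tau)^j$. Only its frequencies $|k|\ge K$ contribute to $\Pi_N(\Phi g)$. Therefore
$$\|\Pi_N(\Phi g)\|\le\|g\|\sum_{|k|\ge K}|\hat\Phi(k)|\le C(1+|z|)^jN^{1-\epsilon j}\|g\|.$$
There are at most $CN^3$ terms, counting the $M$ basis functions. In each of them,
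$$\kappa\tilde\kappa\le CN,\qquad \|1/w_c\|_\infty\le CN,\qquad \|\phi_cgw_c\|\le C\|g\|,\qquad (b_cb_{c'})^{p/2-1}\le N\|g\|^{p-2}.$$
Their total is at most $C(1+|z|)^jN^{7-\epsilon j}\|g\|^p$. Since $M\tau\Gamma\ge1/N$, this proves (7).

*Step 2: truncation.* For $t>0$, write $\sum_cv_c=F_1+F_2$, where
$$F_1=\sum_c\frac{v_c}{1+U_c/t},\qquad F_2=\sum_c\frac{U_c/t}{1+U_c/t}\,v_c .$$
We use Mellin's formula
$$\frac1{1+u}=-\int_{\mathbb R}\frac{u^{z}}{2\sin\pi z}\,d\theta,\qquad z=p/2-1+i\theta .$$
Its kernel decays exponentially in $\theta$. Minkowski's inequality and (7) therefore give $\mathbb E\|F_1\|^2\le Ct^{2-p}M\tau\Gamma\Lambda$. Next, $u/(1+u)\le u^{p-1}$, so (5) gives
$$\mathbb E\|F_2\|\le t^{1-p}\sum_c(\mathbb EU_c^p)^{1/2}\big(\mathbb E\,U_c^{p-2}\|v_c\|^2\big)^{1/2}\le Ct^{1-p}\sqrt{M\tau}\,\Gamma\Lambda .$$
Hence $\mathbb P(\|\sum_cv_c\|>2t\sqrt{M\tau})\le C\Gamma\Lambda t^{-p}$.

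We take a union bound over $r$. Since $\tau\ge1/K$ and $p\le2$, we have $\Lambda\le C\|g\|_{K,p}^p$. Also $\tau^{1/2-p/4}\le N^{\epsilon/2}K^{p/4-1/2}$. We obtain
$$\mathbb P\big(\|\Pi_M\mathcal Ig\|>t\sqrt M\,N^{\epsilon/2}K^{p/4-1/2}\|g\|_{K,p}\big)\le C\lambda^3t^{-p}. \tag{8}$$

*Step 3: general $g$.* Let $K$ range over the powers of two up to the largest one $K_*\le N$. Write $g=\Pi_Ng+\sum_Kg^K$. For $K<K_*$, the piece $g^K$ carries the frequencies $K\le|k|-n<2K$, and $g^{K_*}$ carries the rest. Then $\Pi_M(\mathcal Ig-g)=\sum_K\Pi_M\mathcal Ig^K$.

Bounding a function on each arc by its mean modulus plus its variation gives, for $p\ge1$,
$$\|u\|_{K,p}\le CK^{1/p-1/2}\big(\|u\|_{L^p}+K^{-1}\|u'\|_{L^p}\big). \tag{9}$$
For $K<K_*$, we have $g^K=e^{inx}u_++e^{-inx}u_-$, with $u_\pm$ of degree at most $2K$. M. Riesz's theorem and Hölder's inequality give
$$\|u_\pm\|_{L^p}\le C\|g\|_{L^p}\le CN^{1/2-1/p}\|g\|_{N,p}.$$
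By (9) and Bernstein's inequality,
$$\|g^K\|_{K,p}\le C(K/N)^{1/p-1/2}\|g\|_{N,p}.$$
This also holds for $K_*$, by the same argument applied to the partial sum $g-g^{K_*}$.

The threshold in (8) for $g^K$ is therefore at most
$$Ct\sqrt{M/N}\,N^{p/4+\epsilon/2}\,(K/N)^{1/p-1+p/4}\,\|g\|_{N,p}.$$
The exponent $1/p-1+p/4=(2-p)^2/(4p)$ is nonnegative. A union bound over $K$ finishes the proof, the powers of $\lambda$ being absorbed by $N^{\epsilon/2}$. $\square$

#### 3.4.3 A lower bound for exponential integrals of the potential

Both lower bounds rest on the next lemma. The method is the truncated second moment argument for log-correlated fields; see Arguin, Belius and Bourgade (2017), Berestycki (2017), and Lambert, Ostrovsky and Simm (2018). We need it on short arcs, at the critical exponent, and with a loss $e^{o(\sqrt\lambda)}$, so we give the proof.

**Lemma 2.** *Fix $0<|\gamma|\le2$, $0\le\beta<1$ and $y_0\in\mathbb T$. Let $r=N^{-\beta}$ and $J=[y_0+2r,y_0+3r]$. Then, w.h.p.,*
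$$\frac1r\int_Je^{\gamma(H_{\tau_0}(y)-H_r(y_0))}\,dy\ge(Nr)^{\gamma^2/4}e^{-\lambda^{1/4}} .$$

*Proof.* Let $k_0=\lceil e^{\lambda^{1/5}}/r\rceil$, and let $d\le2\lambda$ be the first integer with $2^dk_0\ge N$. Put $k_j=2^jk_0$ for $j<d$, and $k_d=\infty$. Define
$$G_j(y)=-\gamma\sum_{k_0<k\le k_j}\frac{e^{-\tau_0k}}k\operatorname{Re}(T_ke^{-iky}),\qquad \nu_j=\operatorname{Var}_GG_j(y)=\frac{\gamma^2}2\sum_{k_0<k\le k_j}\frac{e^{-2\tau_0k}}k .$$
Then $e^{\nu_j/2}\le C2^j$, $\nu_d\le2\lambda$, and $\nu_d/2=\frac{\gamma^2}4\log(Nr)-O(\lambda^{1/5})$.

*Low frequencies.* Let $D(y)=\gamma(H_{\tau_0}(y)-H_r(y_0))-G_d(y)$. For $y\in J$, the coefficient of $T_k$ in $D(y)$ is $O(\min(r,1/k))$ for $k\le k_0$, and $O(e^{-rk}/k)$ beyond. Thus $\operatorname{Var}_GD(y)\le C\lambda^{1/5}$. By (F1), $\mathbb ED'(y)^2\le Ck_0^2$. Now
$$\sup_Je^{-D}\le\int_J(r^{-1}+|D'|)e^{-D}dy,$$
and the right-hand side has expectation at most $e^{C\lambda^{1/5}}$, by (F2) and Cauchy–Schwarz. It therefore suffices to show that $r^{-1}\int_Je^{G_d-\nu_d/2}dy\ge1/\lambda$ w.h.p.

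*Truncation and comparison.* Let $b=\lambda^{1/10}$, and let $\eta$ be an independent standard Gaussian vector in $\mathbb R^d$. Set
$$\Psi(u)=\mathbb P\big(u+\eta\in[-\lambda,b]^d\big),\qquad X(y)=e^{G_d(y)-\nu_d/2}\,\Psi\big((G_j(y)-\nu_j)_{j=1}^d\big),\qquad Y=\frac1r\int_JX\,dy.$$
We have $|\hat\Psi(\xi)|\le(2\lambda)^de^{-|\xi|^2/2}$. Insert the Fourier inversion formula for $\Psi$ into $\mathbb EX(y)$ and $\mathbb EX(y)X(y')$. When the frequencies $\xi$ have norm at most $\lambda^3$, estimate (2) applies. By (F2), the other frequencies contribute $O(e^{-\lambda^6/5})$ in either model. Both moments thus equal their Gaussian counterparts up to $O(1/N)$, uniformly in $y,y'$.

*First moment.* By the Cameron–Martin formula, $\mu:=\mathbb E_GX(y)=\mathbb E_G\Psi((G_j(y))_j)$. In the Gaussian model, $(G_j(y))_j$ is a Brownian motion read at the times $\nu_j\le2\lambda$. By the reflection principle, it stays in $[-\lambda/2,b/2]$ with probability at least $\lambda^{-2/5}/C$. Also, $\max_j|\eta_j|\le b/2$ w.h.p. Hence $\mu\ge\lambda^{-1/2}$ for large $N$.

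*Distant pairs.* Suppose that $|y-y'|\ge\lambda^{10}/k_0$. Summation by parts shows that all covariances between the $G_j(y)$ and the $G_{j'}(y')$ are $O(\lambda^{-10})$. Apply the Cameron–Martin formula again. Then $\mathbb E_GX(y)X(y')$ is $1+O(\lambda^{-10})$ times the probability that a Gaussian vector lies in $[-\lambda,b]^{2d}$.

Because of $\eta$, the covariance of this vector dominates the identity. Its mean and its off-diagonal covariance block have entries $O(\lambda^{-10})$. By Pinsker's inequality, setting these entries to zero changes the probability by $O(\lambda^{-9})$. Hence $\mathbb E_GX(y)X(y')=\mu^2+O(\lambda^{-9})$.

*Close pairs.* For $y\ne y'$, let $j\ge0$ be the first index with $k_j|y-y'|\ge1$. Use $\Psi\le1$ at $y'$, and the Chernoff bound $\Psi(u)\le e^{b+1-u_j}$ at $y$, with $u_0=0$. The covariance of $G_d(y)-G_j(y)$ with $G_d(y')$ is $O(1)$, by summation by parts. Hence
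$$\mathbb E_GX(y)X(y')\le Ce^be^{\nu_j/2}\le Ce^b\min\Big(1+\frac1{k_0|y-y'|},\,\frac N{k_0}\Big).$$
The pairs with $|y-y'|<\lambda^{10}/k_0$ thus contribute at most $Ce^b\lambda^{10}/(k_0r)=o(\lambda^{-9})$ to $\mathbb E_GY^2$.

Altogether, $\operatorname{Var}Y=O(\lambda^{-9})=o(\mu^2)$, so $Y\ge\mu/2$ w.h.p. $\square$

#### 3.4.4 Proof of Theorem 2 and Corollary 1

Lemma 2 with $\beta=0$ gives, w.h.p., $\int e^{\gamma H_{\tau_0}}d\omega\ge N^{\gamma^2/4-o(1)}$. For $\gamma=2$, Jensen's inequality then yields $\|Z\|^2\ge N^{1-o(1)}$.

For $\gamma=-p$, fix a small $\delta>0$ and let
$$\mathcal S=\{y:|H_{\tau_0}(y)+p\lambda/2|\le\delta\lambda\}.$$
Chernoff's bound, (F2) and (3) give
$$\mathbb E\int_{\mathbb T\setminus\mathcal S}e^{-pH_{\tau_0}}d\omega\le C\sum_\pm N^{(p\pm2\delta)^2/4\mp p\delta-2\delta^2}=2CN^{p^2/4-\delta^2}.$$
So w.h.p. most of the integral comes from $\mathcal S$, where the integrand is at most $N^{p^2/2+p\delta}$. It follows that $\omega(\mathcal S)\ge N^{-p^2/4-3\delta}$ w.h.p.

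We next build a localized function with an explicit error. Let $\theta$ be smooth on $\mathbb R$, with $\theta(t)=e^{-t}$ for $t\ge0$ and $\theta(t)=0$ for $t\le-1$. Put
$$\psi(x)=e^{-inx}\sum_{k\in\mathbb Z}\theta(\tau_0k)e^{-ikx},\qquad \psi_y=\psi(\cdot-y).$$
Poisson summation gives $|\psi^{(s)}(x)|\le C_{s,A}N^{s+1}(1+|x|/\tau_0)^{-A}$ for all $s,A\ge0$. Thus
$$\|\psi_y\|_{N,p}\le N^{1/2+o(1)},\qquad \|\psi_y^{(s)}\|_{L^p}\le N^{s+1-1/p+o(1)}. \tag{10}$$

Write $z=e^{ix}$, $\zeta=e^{-\tau_0+iy}$ and $\chi(z)=\prod_j(z-e^{ix_j})$. The terms $k\le0$ of $\psi_y$ belong to $\mathcal E_N$. The other terms sum to $q=e^{iny}z^{-n}\zeta/(z-\zeta)$. The function $q\cdot(1-\chi(z)/\chi(\zeta))$ belongs to $\mathcal E_N$ and agrees with $q$ at the nodes. Hence
$$\psi_y-\mathcal I\psi_y=q\,\frac{\chi(z)}{\chi(\zeta)},\qquad \|\psi_y-\mathcal I\psi_y\|\ge\tfrac13\|Z\|e^{-H_{\tau_0}(y)} .$$

Take $Q=\lceil N^{p^2/4+4\delta}\rceil$ uniform points $y_l$ and standard Gaussian variables $\eta_l,\tilde\eta_l$, all independent of each other and of the nodes. Let
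$$f=\sum_{l\le Q}\big(\eta_l\operatorname{Re}\psi_{y_l}+\tilde\eta_l\operatorname{Im}\psi_{y_l}\big).$$
W.h.p. some $y_l$ lies in $\mathcal S$. One of the functions $\operatorname{Re}\psi_{y_l},\operatorname{Im}\psi_{y_l}$ then has an interpolation error of norm at least $N^{1/2+p/2-2\delta}$. Given the nodes and the points $y_l$, the component of $f-\mathcal If$ along that error is Gaussian, with at least this standard deviation. So w.h.p.
$$\|f-\mathcal If\|\ge N^{1/2+p/2-3\delta}. \tag{11}$$

The map $t\mapsto t^{p/2}$ is concave and subadditive. Hence $\mathbb E\|f\|_{N,p}^p$ and $\mathbb E\|f^{(s)}\|_{L^p}^p$ are at most $2Q$ times the $p$-th powers of the bounds in (10). By Markov's inequality and Fubini's theorem, we can fix for each $N$ a realization of $f$ such that (11) holds w.h.p. over the nodes, and
$$\|f\|_{N,p}\le N^{1/2+p/4+O(\delta)},\qquad \|f^{(s)}\|_{L^p}\le N^{s+1-1/p+p/4+O(\delta)}.$$
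Comparing with (11) proves Theorem 2 and the second half of Corollary 1.

For the first half, apply (9) with $K=N$ to the difference between $f$ and its de la Vallée Poussin mean in $\mathcal E_N$. Jackson's inequality gives $d_{N,p}(f)\le CN^{1/p-1/2-s}\|f^{(s)}\|_{L^p}$. This extends to measures by mollification, and Theorem 1 applies. $\square$

#### 3.4.5 The error created by one singularity

Let $b_m(x)=\sum_{k\ne0}(ik)^{-m}e^{ikx}$. On $(0,2\pi)$, it agrees with a polynomial $q$ of degree $m$, which satisfies $q(\zeta+2\pi)-q(\zeta)=-2\pi\zeta^{m-1}/(m-1)!$.

**Lemma 3.** *For $0<y<2\pi$,*
$$(b_m-\mathcal Ib_m)(y)=\frac{Z(y)}{Z(0)}\Big(\frac{a_N}{\sin(y/2)}+\frac{\tilde a_N(y)}{\sin^2(y/2)}\Big),$$
*where $a_N=O_P(N^{-m})$, $1/a_N=O_P(N^m)$ and $\sup_y|\tilde a_N(y)|=O_P(N^{-m-1})$.*

*Proof.* Integrate $q(\zeta)/(2\sin\frac{\zeta-y}2\,Z(\zeta))$ around the strip $0<\operatorname{Re}\zeta<2\pi$. The denominator is $2\pi$-periodic because $N$ is odd. By Lagrange's formula, the residues sum to $(b_m-\mathcal Ib_m)(y)/Z(y)$. With $\varphi(t)=Z(0)/Z(it)$, we obtain
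$$(b_m-\mathcal Ib_m)(y)=\frac{Z(y)}{Z(0)}\,\frac1{2(m-1)!}\int_{\mathbb R}\frac{(it)^{m-1}\varphi(t)}{\sin\frac{y-it}2}\,dt .$$
The derivative in $t$ of $1/\sin\frac{y-it}2$ has modulus at most $1/\sin^2(y/2)$. The stated formula follows, with
$$a_N=\frac1{2(m-1)!}\int(it)^{m-1}\varphi\,dt,\qquad |\tilde a_N(y)|\le\int|t|^m|\varphi|\,dt .$$

*Upper bounds.* Let $d_+$ and $d_-$ be the distances from $0$ to the nearest node on each side, and put $\Delta=d_++d_-$. Let $d_*$ be the distance to the $(m+2)$-th nearest node. By (F1), the number of nodes in an arc has variance at most its mean. Hence $Nd_*$, $Nd_\pm$ and $1/(Nd_\pm)$ are tight. Moreover,
$$|\varphi(t)|=\prod_j\Big(1+\frac{\sinh^2(t/2)}{\sin^2(x_j/2)}\Big)^{-1/2}\le(1+t^2/d_*^2)^{-(m+2)/2}.$$
This proves the bounds on $a_N$ and $\tilde a_N$.

*Lower bound for $m=1$.* We use the positivity behind Schoenberg's (1951) frequency functions. Given the nodes, let $\xi_j$ be independent variables with densities
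$$2\sin(x_j/2)\,\frac{e^{-x_ju}}{1+e^{-2\pi u}},\qquad u\in\mathbb R .$$
The characteristic function of $\xi_j$ is $\sin(x_j/2)/\sin\frac{x_j-it}2$. Its mean is $\frac12\cot(x_j/2)$ and its variance is $\frac14\sin^{-2}(x_j/2)$. Thus $\int\varphi=2\pi\rho(0)$, where $\rho$ is the density of $\sum_j\xi_j$.

For the two nodes adjacent to $0$, the densities are at least $\sin(d_\pm/2)e^{-d_\pm|u|}$ on the half-lines $\pm u\ge0$. Let $\xi_*$ be the sum of the other variables. Convolution and Jensen's inequality give
$$\rho(0)\ge\frac{\sin(d_+/2)\sin(d_-/2)}\Delta\,\exp\big(-\Delta\,\mathbb E_\xi|\xi_*|\big).$$

Outside an event of probability at most $\delta$, no node is within $\delta/N$ of $0$. Restricted to the nodes outside that arc, the sum $\sum_j\cot(x_j/2)$ is centered, with variance at most $CN^2/\delta$ by (F1). With the same restriction, $\sum_j\sin^{-2}(x_j/2)$ has mean at most $CN^2/\delta$. It follows that $\mathbb E_\xi|\xi_*|=O_P(N)$, and so $1/\int\varphi=O_P(N)$.

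*Lower bound for $m>1$.* Condition on the shifted configuration $(x_j-d_+)_j$. By rotation invariance, $d_+$ is then uniform on $(0,\Delta)$. The function $\tilde Z(\zeta)=Z(\zeta+d_+)$ is fixed by the conditioning and has no zero in $-\Delta<\operatorname{Re}\zeta<0$. Moving the line of integration gives
$$\int_{\mathbb R}\frac{(it)^{m-1}}{Z(it)}\,dt=\int_{\operatorname{Re}\zeta=-\Delta/2}\frac{(\zeta+d_+)^{m-1}}{i\tilde Z(\zeta)}\,d\zeta .$$
Hence $\int(it)^{m-1}\varphi\big/\int\varphi$ is a monic polynomial of degree $m-1$ in $d_+$. Its modulus exceeds $(\delta\Delta)^{m-1}$ with conditional probability at least $1-2m\delta$. Therefore $1/a_N=O_P(N^m)$. $\square$

#### 3.4.6 Proof of Theorem 3

Let $y_1,\dots,y_L$ be the jumps of $f^{(m-1)}$. Then $f=\sum_lc_lb_m(\cdot-y_l)+f_*$, with all $c_l\ne0$ and $\hat f_*(k)=O(|k|^{-m-1})$. In particular, $\|f-f_N\|\asymp N^{1/2-m}$. By (1), the interpolation error of $f_*$ is $O_P(N^{-m})$. This is negligible against both bounds below, so we assume $f_*=0$. We use $W_r$ with $\tau=\tau_0$.

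**Brownian limit.** By (2) and (3), the variables $\log W_{N^{-\beta}}(y_l)/\sqrt{\lambda/2}$, for $0<\beta<1$, converge in finite-dimensional distributions to $B_l(1-\beta)$. Here $B_1,\dots,B_L$ are independent standard Brownian motions. The same holds when $N^{-\beta}$ is rounded to a dyadic scale $2^j\tau_0$.

By (F2), the increment of $\log W_r(y_l)$ between the scales $2^j\tau_0$ and $2^{j'}\tau_0$ is sub-Gaussian, with variance proxy $C|j-j'|$. Kolmogorov's criterion gives tightness of the rescaled, linearly interpolated paths. With $W_*$ the maximum of $W_r(y_l)$ over $l$ and the dyadic scales, the reflection principle yields
$$\frac{\log W_*}{\sqrt{\lambda/2}}\ \xrightarrow{\ \text{law}\ }\ \max_l\max_{[0,1]}B_l\ \overset{\text{law}}=\ \max_l|\eta_l| . \tag{12}$$

**Upper bound.** Let $\sigma$ be the $\lceil(m+1)\lambda\rceil$-fold convolution of the uniform law on $[-e/n,e/n]$. Its Fourier coefficients have modulus at most $N^{-m-1}$ for $|k|>n$. Put $g=(\delta_0-\sigma)^{*m}*b_m$.

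Since $\sigma$ is symmetric, convolution with $(\delta_0-\sigma)^{*m}$ annihilates polynomials of degree $m$. So, for large $N$, $g$ is supported in $[-\tau_0,\tau_0]$. Since $b_m^{(m-1)}$ is bounded, $|g|\le C\tau_0^{m-1}$. Finally, $b_m-g$ is within $CN^{-m-1}$ of $\mathcal E_N$, so its interpolation error is $O_P(N^{-m-1/2})$ by (1).

Apply (5) with $p=0$ and $M=N$ to $g_l=g(\cdot-y_l)$. This gives
$$\mathbb E\sum_rW_r(y_l)^{-1}\|v_r(g_l,y_l)\|\le C\lambda\sqrt{N\tau_0}\,\|g\|\le\lambda^CN^{1/2-m}.$$
Since $W_*\ge1$, we conclude that
$$\|f-\mathcal If\|\le O_P(\lambda^C)\,N^{1/2-m}\,W_* . \tag{13}$$

**Lower bound.** Fix $l$ and $0<\beta<1$, and let $r=N^{-\beta}$. By (F1), at each singularity $H_0=O_P(\sqrt\lambda)$ and $H_0-H_{\tau_0}=O_P(\sqrt{\log\lambda})$.

Apply Lemma 3 to each singularity, on the arc $J^+=[y_l+r,y_l+4r]$. The leading term of the $l$-th singularity exceeds its own remainder by a factor $N^{1-\beta-o(1)}$. It exceeds the terms of the other singularities by a factor $N^{\beta-o(1)}$. So w.h.p., for all $y\in J^+$,
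$$|(f-\mathcal If)(y)|\ge e^{-\lambda^{1/4}}N^{-m}r^{-1}e^{-H_{\tau_0}(y_l)}|Z(y)|. \tag{14}$$

Let $\vartheta=1$ on $J^+$ and $\vartheta=N^{-10}$ elsewhere. On $J=[y_l+2r,y_l+3r]$, we have $|P_{\tau_0}*\log\vartheta|\le C\lambda\tau_0/r=o(1)$. By Jensen's inequality, $e^{2H_{\tau_0}}\le2P_{\tau_0}*(\vartheta Z^2)$ on $J$. Integrating,
$$\int_Je^{2H_{\tau_0}}dy\le2\int_{J^+}Z^2dy+4\pi N^{-10}\|Z\|^2 .$$
By Lemma 2, the left-hand side is w.h.p. at least $Nr^2e^{2H_r(y_l)-\lambda^{1/4}}\ge N^{-2}$. The last term is negligible, since (1) applied to $e^{i(n+1)x}$ gives $\mathbb E\|Z\|^2=N+1$. Combining with (14), we get w.h.p.
$$\|f-\mathcal If\|\ge e^{-2\lambda^{1/4}}N^{1/2-m}\,W_{N^{-\beta}}(y_l). \tag{15}$$

**Conclusion.** The statistic in Theorem 3 equals $\log(\|f-\mathcal If\|/\|f-f_N\|)/\sqrt{\lambda/2}$. Up to terms tending to zero in probability, (13) bounds it above by the left-hand side of (12). For any finite $F\subset(0,1)$, (15) bounds it below by variables converging in law to $\max_l\max_{\beta\in F}B_l(1-\beta)$. Letting $F$ become dense in $(0,1)$ proves the theorem. $\square$

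## 4 Discussion and open questions

First, the gain over (1) depends on the space. Take $N+1$ points with the uniform measure, the space of functions of mean zero, and $f=1$. The DPP omits one point, and the squared error equals $N+1$ in every draw. On the other hand, the proof of Lemma 1 works for every projection DPP. It should therefore be useful wherever exponential moments of linear statistics are controlled. The Legendre, prolate and spherical ensembles in the experiments of Belhadji et al. (2023) are natural candidates, which we have not treated.

Second, Theorems 1 and 2 leave a factor $N^{o(1)}$ undetermined, and the functions in Theorem 2 depend on $N$. It would be interesting to find the logarithmic corrections, and the exact rate for fixed self-similar signals such as Cantor functions.

Third, our lower bounds concern $M=N$. We have not proved that Theorem 1 is sharp for smaller $M$.

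## 5 Conclusion

The mean square error of determinantal interpolation depends only on the size of the approximation residual. On the circle, the typical error also depends on how that residual is spread. It obeys a scale of instance optimality inequalities with sharp exponent $p/4$, which gives the exact exponents for Sobolev classes and for bounded variation. For piecewise smooth signals, the loss is $\exp(O_P(\sqrt{\log N}))$, and its logarithm has an explicit limit law.
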